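# Optimal Error for the Number of Walks in Graphs with Few Hubs: Local and Central Privacy Differ at Odd Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Betzer, Suppakitpaisarn and Hillebrand publish, under local differential privacy, the number of length-$k$ walks from every node of a graph. They assume that the maximum degree is at most $D$ and that at most $N$ nodes have degree above $d$. They conclude, without a lower bound, that even a trusted curator cannot improve on their algorithm.

We determine the optimal worst-case root mean squared error per node on these graphs, with and without a curator, up to factors depending only on $k$. The result holds for $2\le N,d\le D/8$, at least $ND$ nodes, and privacy budget $1/N\le\epsilon\le1$. The two errors agree for even $k$. For odd $k\ge3$, the local error is larger by a factor $\Theta(1+\sqrt D/\max\{N,d\})$, even with any number of rounds. For constant $N$, $d$, $\epsilon$ and $k\ge2$, the errors are $\Theta(D^{k/2})$ and $\Theta(D^{\lfloor k/2\rfloor})$.

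We give two further results at fixed $\epsilon\le1$. Under a power-law degree bound with exponent $\beta>2$, the gap at $k=3$ is polynomial exactly when $\beta<3$. Without degree assumptions, there are graphs on which a curator finds a top-ranked node for $k=7$, while every purely private local protocol has vanishing recall.

## 1 Introduction

The number of walks that start at a node is a basic measure of its influence in a social network. Publishing these numbers can reveal relationships, so one asks for edge differential privacy (DP). In the central model, a trusted curator sees the graph. In the local model, users see only their own neighbors and randomize what they send.

Betzer, Suppakitpaisarn and Hillebrand [1] gave a multi-round local algorithm for this task. (They call walks "paths".) Their analysis exploits the fact that social networks have few hubs: all degrees are at most $D$, and at most $N$ of them exceed $d$. For constant $N,d,\epsilon$ and length $k\ge2$, their theorems bound the standard deviation at each node by $O(D^{k/2})$ and the bias by $O(D^{(k+1)/2})$. The latter is the order of the largest possible count.

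None of the central algorithms that they tried did better, and they infer that their algorithm is optimal in both models [1, Section 1.1]. We study how far their bounds can be improved, and whether a curator helps.

### 1.1 Our Contribution

Our main result is the following:

> We give matching upper and lower bounds for publishing the number of walks of fixed length in graphs with few hubs, in both models. A curator helps by more than a constant factor exactly when the length is odd and at least three, and $N,d\ll\sqrt D$.

Put $s=\max\{N,d\}$ and $\Lambda=\max\{s^2,\ D\min\{N,d\}\}$. For $2\le N,d\le D/8$, $n\ge ND$ nodes and $1/N\le\epsilon\le1$, Theorem 4.1 gives these optimal errors, up to factors depending on $k$.

| Length | Central | Local |
|---|---|---|
| $k=1$ | $1/\epsilon$ | $1/\epsilon$ |
| $k$ even | $D\Lambda^{(k-2)/2}/\epsilon$ | $D\Lambda^{(k-2)/2}/\epsilon$ |
| $k\ge3$ odd | $sD\Lambda^{(k-3)/2}/\epsilon$ | $\max\{s,\sqrt D\}\,D\Lambda^{(k-3)/2}/\epsilon$ |

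There are no logarithmic factors and no dependence on $n$. The upper bounds use pure privacy. The lower bounds also hold for $(\epsilon,\delta)$-privacy with $\delta\le\epsilon^2/500$.

For constant $N,d,\epsilon$ and $k\ge2$, the total error guarantee of [1] can therefore be improved locally by a factor of order $\sqrt D$, and no further. A curator gains another factor $\sqrt D$ when $k$ is odd.

The reason for the gap is visible at $k=3$. The count of a hub $v$ includes the degree of another hub $w$, multiplied by the number of their common neighbors. A local protocol can only learn that number to within about $\sqrt D$. The curator faces a different obstacle: one edge between hubs changes about $D$ counts by about $D$ each, so the plain Laplacian mechanism has error of order $D^2$. Our estimator in Section 3 avoids this by propagating noisy values from hubs and exact values from all other nodes.

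Section 4 proves the table. Section 5 treats power-law degrees, which motivate the assumption of [1], and the recall of top nodes, which [1] evaluates experimentally for Katz centrality.

### 1.2 Related Works

The closest work is [1]. Hu, Wang and Dong [2] estimate the *total* number of length-$k$ walks locally with error $\tilde O(\sqrt nD^{k-1})$. Following work on stars and triangles [3, 4], Chen and Peng [5] determine the interactive local error for the total count of any fixed pattern in terms of $n$ and the maximum degree, up to logarithmic factors at fixed privacy. These results concern one global count and do not use the scarcity of hubs. We know of no earlier lower bound for the setting of [1].

Our lower bounds build on three known sources of hardness:

- The first is the two-party inner product, studied by McGregor et al. [6] and Haitner et al. [7]. We need a form in which each coordinate is also seen by a third party, and we prove it as a tool (Lemma 4.5). Its correlated prior and its conditioning in opposite orders follow the information-complexity approach used by Hadar et al. [8].
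- The second is reconstruction from Hadamard queries, due to Dwork and Yekhanin [9].
- The third is local summation [10, 11].

Our estimator keeps the iteration and clipping of [1]. Bounded unbiased randomizers are standard in local privacy [12]. Weights that vary slowly with the degree were used for node privacy by Sealfon and Ullman [13].

## 2 Preliminaries

### 2.1 Notations

Graphs are simple and undirected, with node set $[n]$ and adjacency matrix $A$. Node $v$ has adjacency vector $a_v$ and neighbor set $\eta(v)$. Constructions with fewer than $n$ nodes are padded with isolated nodes. For a random variable $Y$, we write $\|Y\|=(\mathbb EY^2)^{1/2}$. For a vector $z$, we write $|z|_p$ for its $p$-norm.

### 2.2 Central and Local Differential Privacy

**Definition 2.1.** An algorithm $R$ is *$(\epsilon,\delta)$-edge DP* if $\Pr[R(G)\in S]\le e^\epsilon\Pr[R(G')\in S]+\delta$ for all events $S$ and all graphs $G,G'$ that differ in one edge.

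**Definition 2.2 (after [3, 4]).** In a *local protocol*, the server and the users exchange finitely many messages. Each message depends on the earlier messages, on the sender's own independent coins and, for user $v$, on $a_v$. The *transcript* $\tau$ consists of all messages and the output. The protocol is *$(\epsilon,\delta)$-edge RDP* (relationship DP) if $G\mapsto\tau$ is $(\epsilon,\delta)$-edge DP.

We omit $\delta$ when it is zero. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/500$.

Grouping the conditional probabilities of the messages by sender gives

$$\Pr_G[\tau]=h_0(\tau)\prod_{v}h_v(a_v,\tau).\tag{1}$$

We write proofs for countable message sets. For real-valued messages, (1) holds for densities with respect to a measure independent of $G$, and sums over $\tau$ become integrals.

### 2.3 Mechanisms and a Two-Point Bound

We use adaptive composition, group privacy and two standard mechanisms [14]. Adding independent $Lap(\Gamma/\epsilon)$ noise to the coordinates of a vector with $1$-norm sensitivity $\Gamma$ is $\epsilon$-DP. For $\epsilon<1$ and $\delta>0$, adding Gaussian noise of standard deviation $2\Gamma\sqrt{\ln(1.25/\delta)}/\epsilon$ to a vector with $2$-norm sensitivity $\Gamma$ is $(\epsilon,\delta)$-DP.

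**Lemma 2.3.** Let $G,G'$ differ in $q\le2/\epsilon$ edges, and let $T$ be a real $(\epsilon,\delta)$-edge DP output. For all reals $a,a'$,
$$\mathbb E_G(T-a)^2+\mathbb E_{G'}(T-a')^2\ge(a-a')^2/32.$$

*Proof.* Let $S$ be the event $|T-a|<|T-a'|$. Group privacy gives $\Pr_G[S]\le e^2\Pr_{G'}[S]+qe^2\delta$, and $qe^2\delta<0.03$. Hence $\Pr_G[S^c]+\Pr_{G'}[S]\ge0.97/e^2>1/8$. On each of these two events, the corresponding error is at least $|a-a'|/2$. ∎

### 2.4 Number of Walks in Graphs with Few Hubs

The vector of walk counts is $P^{(k)}=A^k\mathbf 1$. The *error* of an estimator $\widetilde P^{(k)}$ on a class $\mathcal C$ is
$$\max_{G\in\mathcal C}\max_v\big\|\widetilde P^{(k)}[v]-P^{(k)}[v]\big\|.$$
Let $\mathrm{Err}_{\rm cen}$ and $\mathrm{Err}_{\rm loc}$ be its infima over $(\epsilon,\delta)$-edge DP algorithms and over $(\epsilon,\delta)$-edge RDP protocols. Then $\mathrm{Err}_{\rm cen}\le\mathrm{Err}_{\rm loc}$. The class is public, but privacy must hold on all graphs.

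Fix integers $2\le N,d\le D/8$ and $n\ge ND$. A node is a *hub* if its degree exceeds $d$, and is *light* otherwise. The class $\mathcal H$ consists of the graphs with maximum degree at most $D$ and at most $N$ hubs. Put
$$m=\min\{N,d\},\quad s=\max\{N,d\},\quad \bar s=\max\{s,\sqrt D\},\quad\Lambda=\max\{s^2,mD\}.$$
For $\sigma\in\{s,\bar s\}$ and $j\ge0$, define
$$M_0(\sigma)=1,\qquad M_{2j+1}(\sigma)=D\Lambda^j,\qquad M_{2j+2}(\sigma)=\sigma D\Lambda^j.$$
Since $m\le\sigma\le D$ and $\sigma^2\le\Lambda$,

$$\sigma M_{t-1}(\sigma)\le M_t(\sigma)\quad(t\ge1),\qquad mD\,M_{t-2}(\sigma)\le M_t(\sigma)\quad(t\ge2).\tag{2}$$

**Lemma 2.4.** For $G\in\mathcal H$, we have $P^{(t)}[v]\le2^tM_t(s)$ for all $v$, and $P^{(t)}[v]\le2^tM_{t+1}(s)/D$ for light $v$.

*Proof.* We use induction, with $M_t=M_t(s)$. Both bounds hold at $t=0$. Any node has at most $N$ hub neighbors and $D$ light neighbors, so its count is at most $2^{t-1}(NM_{t-1}+M_t)$. A light node has at most $m$ hub neighbors and $d$ light neighbors, so its count is at most $2^{t-1}(mM_{t-1}+dM_t/D)$. Now apply (2). ∎

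## 3 Our Estimator of the Number of Walks

One algorithm serves both models. It has a threshold $d_0$, and nodes of degree up to $d_0$ pass on their values without noise. The choice $d_0=0$ needs no curator.

**Algorithm 1.**

*Input:* a graph $G$, a length $k$, a budget $\epsilon$, an integer $d_0\ge0$, and bounds $B_0=1,B_1,\dots,B_k$ with $B_t\ge(24k/\epsilon)B_{t-1}$.

For all $v$, set $Q^{(0)}[v]=1$ and $\mu_v=\min\{1,\ d_0/\max(1,\deg v)\}$. For $t=1,\dots,k$, put $b_t=12kB_{t-1}/\epsilon$ and do the following for every $v$:

1. Let $Z^{(t)}[v]$ be $\sum_{u\in\eta(v)}Q^{(t-1)}[u]$, clipped to $[-B_t/2,B_t/2]$.
2. Draw $Y=Z^{(t)}[v]+Lap(b_t)$.
3. Publish $\widetilde P^{(t)}[v]=Y$ if $|Y|\le B_t/2$, and $\widetilde P^{(t)}[v]=\operatorname{sign}(Y)(B_t/2+b_t)$ otherwise.
4. Set $Q^{(t)}[v]=\mu_vZ^{(t)}[v]+(1-\mu_v)\widetilde P^{(t)}[v]$.

Line 3 bounds the published value without adding bias. Write $\xi_t[v]=\widetilde P^{(t)}[v]-Z^{(t)}[v]$.

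**Lemma 3.1.** All entries of $Z^{(t)}$, $\widetilde P^{(t)}$ and $Q^{(t)}$ lie in $[-B_t,B_t]$. Given the earlier steps, the variables $\xi_t[v]$ are independent, with mean zero and variance at most $2b_t^2$.

*Proof.* The range follows from $b_t\le B_t/2$. Because $|Z^{(t)}[v]|\le B_t/2$ and exponential tails are memoryless, $\mathbb E[Y\mid Y>B_t/2]=B_t/2+b_t$. The lower tail is symmetric. So $\widetilde P^{(t)}[v]$ is a conditional expectation of $Y$, which preserves the mean and does not increase the variance. ∎

**Lemma 3.2.** Let $d_0\ge1$, and let $G'$ be $G$ with one edge added. Fix the same published values before step $t$ in both runs. For $p\in\{1,2\}$,
$$|Z^{(t)}-Z'^{(t)}|_p\le6B_{t-1}+d_0^{1/p}\,|Z^{(t-1)}-Z'^{(t-1)}|_1,$$
where the last term is absent for $t=1$.

*Proof.* Clipping does not increase distances, so we bound $AQ-A'Q'$, where all vectors belong to step $t-1$. With $\circ$ denoting the entrywise product,
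$$AQ-A'Q'=(A-A')Q'+A\big((\mu-\mu')\circ(Z'-\widetilde P)\big)+A\big(\mu\circ(Z-Z')\big).$$
The first term has norm at most $2B_{t-1}$, and it is the only term when $t=1$.

The weights $\mu$ and $\mu'$ differ only at the two endpoints of the new edge, where $\deg(u)|\mu_u-\mu'_u|\le1$. So the second term has norm at most $4B_{t-1}$.

For the third term, column $u$ of $A$ has $p$-norm $\deg(u)^{1/p}$, and $\deg(u)^{1/p}\mu_u\le d_0^{1/p}$. ∎

**Theorem 3.3.** If $d_0=0$, Algorithm 1 is a $k$-round $\epsilon$-edge RDP protocol. If $d_0\ge1$ and $B_t\ge2d_0B_{t-1}$ for $1\le t<k$, it is $\epsilon$-edge DP.

*Proof.* If $d_0=0$, then $Q^{(t-1)}$ is public and user $v$ can execute Lines 1–4 alone. One edge changes $Z^{(t)}$ by at most $2B_{t-1}$ in $1$-norm. If $d_0\ge1$, Lemma 3.2 and induction bound this change by $12B_{t-1}$. In both cases, each step is $(\epsilon/k)$-DP given the earlier publications, and composition finishes the proof. ∎

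## 4 Theoretical Analysis for Graphs with Few Hubs

**Theorem 4.1.** On $\mathcal H$, for $k\ge1$, $1/N\le\epsilon\le1$ and $0\le\delta\le\epsilon^2/500$,
$$\mathrm{Err}_{\rm cen}=\Theta\big(M_{k-1}(s)/\epsilon\big),\qquad\mathrm{Err}_{\rm loc}=\Theta\big(M_{k-1}(\bar s)/\epsilon\big),$$
with constants depending only on $k$. The same holds for every $\epsilon\in(0,1]$ if the constants may also depend on $\epsilon$.

We prove the upper and lower bounds separately, and combine them at the end of the section.

### 4.1 Upper Bounds

#### 4.1.1 Theorem

**Theorem 4.2.** Take $(\sigma,d_0)=(s,d)$ in the central model and $(\sigma,d_0)=(\bar s,0)$ in the local model. Put $K=\max\{4,24k/(\epsilon\sigma)\}$ and $B_t=K^tM_t(\sigma)$. Then Algorithm 1 is $\epsilon$-private in the respective model, and its error on $\mathcal H$ is at most $17k(2K)^kM_{k-1}(\sigma)/\epsilon$.

#### 4.1.2 Proof

Write $M_t=M_t(\sigma)$. By (2), $B_t/B_{t-1}\ge K\sigma\ge\max\{4d,24k/\epsilon\}$. So the parameters are admissible and Theorem 3.3 applies.

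Fix $G\in\mathcal H$ and let $e_t=Q^{(t)}-P^{(t)}$. We track single errors, and also sums of errors over light nodes:
$$U_t=\max_v\|e_t[v]\|,\qquad L_t=\sup_c\Big\|\sum_uc_ue_t[u]\Big\|.$$
The supremum is over deterministic vectors $c\in[0,1]^n$ that are supported on light nodes and satisfy $|c|_1\le D$. We have $U_0=L_0=0$. Put $a=17kK^k/\epsilon$, so that $\sqrt2\,b_t\le aM_{t-1}$.

*Single nodes.* By Lemma 2.4, $P^{(t)}[v]$ lies in the clipping interval. Hence
$$|Z^{(t)}[v]-P^{(t)}[v]|\le\Big|\sum_{u\in\eta(v)}e_{t-1}[u]\Big|.$$
Separating hub neighbors from light neighbors and adding the noise gives

$$U_t\le NU_{t-1}+L_{t-1}+aM_{t-1}.\tag{3}$$

The same right-hand side bounds $\|\widetilde P^{(t)}[v]-P^{(t)}[v]\|$.

*Sums over light nodes.* Line 1 never clips at a light node, since $dB_{t-1}\le B_t/2$. For admissible $c$, therefore,
$$\sum_uc_ue_t[u]=\sum_w(Ac)_w\,e_{t-1}[w]+\sum_uc_u(1-\mu_u)\xi_t[u].$$
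The entries of $Ac$ at hubs sum to at most $mD$. The restriction of $Ac/d$ to light nodes is again admissible.

In the central model, the last sum vanishes. In the local model, Lemma 3.1 bounds its norm by $\sqrt{2D}\,b_t\le a\sqrt DM_{t-1}$. This is at most $aM_t$, because $\bar s\ge\sqrt D$. In both cases,

$$L_t\le mD\,U_{t-1}+dL_{t-1}+aM_t.\tag{4}$$

Induction using (2)–(4) gives $U_t\le(2^t-1)aM_{t-1}$ and $L_t\le(2^t-1)aM_t$. It also bounds the right-hand side of (3) at $t=k$ by $2^kaM_{k-1}$, which is the claim. ∎

### 4.2 Lower Bounds

#### 4.2.1 Theorem

**Theorem 4.3.** On $\mathcal H$, with absolute constants,
$$\mathrm{Err}_{\rm cen}=\Omega\big(8^{-k}\min\{N,1/\epsilon\}\,M_{k-1}(s)\big)\qquad(k\ge1),$$
$$\mathrm{Err}_{\rm loc}=\Omega\big(8^{-k}\min\{D,\sqrt D/\epsilon\}\,M_{k-2}(s)\big)\qquad(k\ge2).$$

#### 4.2.2 Proofs

We first build a graph that nearly attains Lemma 2.4 and leaves room for more edges.

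**Lemma 4.4.** There is a graph $H$ on at most $ND/4$ nodes with $h\in[N/4,N/2]$ *core nodes*, such that:

- core nodes have degree at most $D/2$, and all other nodes are light;
- $P^{(t)}[w]\ge8^{-t}M_t(s)$ for every core node $w$ and every $t\ge0$.

*Proof.* Put $a=\lfloor m/2\rfloor$, $d'=\lfloor d/2\rfloor$ and $h=a\lfloor N/(2a)\rfloor$. Choose a multiple $r$ of $d'+1$ in $[D/8,D/4]$.

Form a clique on $h$ core nodes, and divide them into groups of size $a$. Join each group completely to its own set of $r$ new nodes. Partition each such set into cliques of size $d'+1$. The new nodes have degree $a+d'\le d$. The core nodes have degree $h-1+r\le D/2$. There are at most $h(1+r)\le ND/4$ nodes.

Let $s'=\max\{h-1,d'\}$, so that $s'\ge s/8$. A walk from $w$ can make $j$ two-step trips out of the core and back in $(ar)^j$ ways. It can then take $i$ steps in the core and leave it, or leave it and take $i$ steps outside. Thus
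$$P^{(2j+i+1)}[w]\ge(ar)^j\,r\,(s')^i\ge8^{-(2j+i+1)}(mD)^jDs^i.$$
Take $j=0$ if $\Lambda=s^2$, and take $i\in\{0,1\}$ otherwise. The case $t=0$ is trivial. ∎

The next lemma is the form of the inner-product bound that we need.

**Lemma 4.5.** Let $x,y\in\{\pm1\}^r$, and suppose that
$$\Pr[\tau\mid x,y]=f(x,\tau)\,g(y,\tau)\prod_ih_i(x_i,y_i,\tau)$$
with nonnegative factors. Suppose that $\tau$ is $(4\epsilon,4e^3\delta)$-DP with respect to changing one pair $(x_i,y_i)$. Let $S=\sum_ix_iy_i$. If $\|T(\tau)-S\|\le\Delta$ for all $x,y$, then
$$\Delta\ge\frac r{30(2+7\epsilon\sqrt r)}.$$

*Proof.* For real $t$, put $\rho=\tanh t$. Draw the pairs $(x_i,y_i)$ independently with probabilities $\pi_{ab}=(1+\rho ab)/4$. This prior is proportional to $e^{tS}$, and $\operatorname{Var}S=r(1-\rho^2)$. Put
$$\hat S=\mathbb E[S\mid\tau],\qquad\gamma=1-12e^3\delta\ge1-\epsilon^2/2,\qquad c=\cosh2\epsilon.$$

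*Step 1: orthogonal test functions.* Fix $i$ and let $\omega=(\tau,x_{<i},y_{>i})$. Define
$$p_{ab}(\omega)=\Pr[\omega\mid x_i=a,y_i=b],\qquad\ell(\omega)=e^{2\epsilon}\min_{a,b}p_{ab}(\omega),\qquad W_i=\sum_\omega\ell(\omega),$$
$$\zeta_i=\frac{x_iy_i\,\ell(\omega)}{\pi_{x_iy_i}\,p_{x_iy_i}(\omega)}.$$
For any bounded random variable $\varphi$,

$$\mathbb E[\zeta_i\varphi]=\sum_{\omega:\,\ell(\omega)>0}\ell(\omega)\sum_{a,b}ab\;\mathbb E[\varphi\mid\omega,x_i=a,y_i=b].\tag{5}$$

Under the conditioning in (5), the law of $(x_{>i},y_{<i})$ is proportional to
$$\Big[f(x,\tau)\prod_{j>i}\pi_{x_jy_j}h_j(x_j,y_j,\tau)\Big]\cdot\Big[g(y,\tau)\prod_{j<i}\pi_{x_jy_j}h_j(x_j,y_j,\tau)\Big].$$
The first bracket does not involve $y_{\le i}$, and the second does not involve $x_{\ge i}$. So the law of $y_{<i}$ does not depend on $a$, and the law of $x_{>i}$ does not depend on $b$.

It follows that (5) vanishes whenever $\varphi$ is a function of $(\tau,x_{<i},y)$ or a function of $(\tau,x,y_{>i})$. This covers $\hat S$, and it covers $x_jy_j$ and $\zeta_j$ for all $j\ne i$. For $\varphi=x_iy_i$, (5) equals $4W_i$. Hence the $\zeta_i$ are pairwise orthogonal, and $\mathbb E[\zeta_i(S-\hat S)]=4W_i$.

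*Step 2: their norms.* The other pairs are independent of pair $i$, so any two of the laws $p_{ab}$ satisfy the assumed privacy inequality. In particular, $\sum_\omega(p_{ab}-e^{4\epsilon}p_{a'b'})_+\le4e^3\delta$.

Let $p'_{ab}=\min\{p_{ab},e^{2\epsilon}\ell\}$. Summing the last inequality over the three other pairs $(a',b')$ gives $\sum_\omega p'_{ab}\ge\gamma$, and so $W_i>0$.

Where $\ell>0$, the ratio $p'_{ab}/\ell$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$. This gives $\ell^2/p_{ab}\le\ell^2/p'_{ab}\le2c\ell-p'_{ab}$. Therefore
$$\mathbb E\zeta_i^2\le\sum_{a,b}\frac{2cW_i-\gamma}{\pi_{ab}}\le\frac{16}{1-\rho^2}\cdot\frac{c^2W_i^2}\gamma.$$
By Bessel's inequality, $\mathbb E(S-\hat S)^2\ge r(1-\rho^2)\gamma/c^2$. Put $\kappa=\sqrt{1-\gamma/c^2}$. The law of total variance gives

$$\operatorname{Var}\hat S\le\kappa^2r\operatorname{sech}^2t.\tag{6}$$

*Step 3: moving the prior.* The standard deviation of $T$ is at most $\Delta+\sqrt r\operatorname{sech}t$. By (6) and the Cauchy–Schwarz inequality,
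$$\frac{d}{dt}\mathbb ET=\operatorname{Cov}(T,S)=\operatorname{Cov}(T,\hat S)\le(\Delta+\sqrt r\operatorname{sech}t)\,\kappa\sqrt r\operatorname{sech}t.$$
Also $|\mathbb ET-r\tanh t|\le\Delta$. We integrate over $\mathbb R$, using $\int\operatorname{sech}=\pi$ and $\int\operatorname{sech}^2=2$, and obtain
$$2r-2\Delta\le\pi\kappa\Delta\sqrt r+2\kappa r.$$
Finally, $\kappa^2\le\tanh^22\epsilon+\epsilon^2/2\le4.5\epsilon^2$, so $\pi\kappa\le7\epsilon$. Moreover, $1-\kappa\ge\gamma/(2c^2)\ge1/60$. Rearranging proves the lemma. ∎

We now turn an inner product into a walk count. Given a graph $H$, a node $w$ of $H$ and $x,y\in\{\pm1\}^r$, we build $H_{x,y}$ as follows. Add a node $v$ and *middle nodes* $(i,+1),(i,-1)$ for $i\in[r]$. For every $i$, join $v$ to $(i,x_i)$ and join $w$ to $(i,y_i)$.

**Lemma 4.6.** Let $k\ge2$, and let $J>0$ be the number of length-$(k-2)$ walks from $w$ in $H$. Every $(\epsilon,\delta)$-edge RDP protocol has error $\Omega(J\min\{r,\sqrt r/\epsilon\})$ on the class $\{H_{x,y}\}$.

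*Proof.* The nodes $v$ and $w$ have $C=(r+S)/2$ common neighbors. A walk from $v$ splits uniquely into steps inside $H$, two-step passages through middle nodes, and possibly one final step to a middle node.

A passage from $v$ or $w$ back to itself has $r$ choices, and so does the final step. A passage between $v$ and $w$ has $C$ choices. Hence $P^{(k)}[v]=F(C)$ for a fixed polynomial $F$ with nonnegative coefficients. Walks that pass to $w$ at once and then stay in $H$ show that its linear coefficient is at least $J$.

So $F^{-1}$ is $(1/J)$-Lipschitz on $[F(0),F(r)]$. Given an estimate of $P^{(k)}[v]$ with error $\Delta$, clip it to this interval and invert. This yields an estimate of $S$ with error at most $2\Delta/J$.

By (1), the transcript factors as in Lemma 4.5. Changing one pair $(x_i,y_i)$ changes at most four edges, so group privacy supplies the other hypothesis of that lemma. ∎

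*Proof of Theorem 4.3.* Take $H$ from Lemma 4.4.

For the central bound, add an isolated node $v$. Compare this graph with the one in which $v$ is joined to $q=\min\{h,\lceil1/\epsilon\rceil\}$ core nodes. Both graphs lie in $\mathcal H$, as $h+1\le N$. The count $P^{(k)}[v]$ changes from $0$ to at least $q\,8^{-(k-1)}M_{k-1}(s)$. Apply Lemma 2.3.

For the local bound, let $w$ be a core node and $r=\lfloor D/4\rfloor$. The middle nodes have degree at most $2\le d$. So every $H_{x,y}$ has at most $h+1\le N$ hubs, maximum degree at most $D$, and at most $ND$ nodes. Apply Lemma 4.6. ∎

*Proof of Theorem 4.1.* If $\epsilon\ge1/N$, then $K\le24k$ in Theorem 4.2, which gives both upper bounds.

The first part of Theorem 4.3 gives the central lower bound. It also gives the local one, unless $k\ge3$ is odd and $s<\sqrt D$. In that case $1/\epsilon\le N<\sqrt D$ and $M_{k-1}(\bar s)=\sqrt DM_{k-2}(s)$, so the second part applies.

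For general $\epsilon$, we have $K\le24k/\epsilon$, and the two minima in Theorem 4.3 are at least $1$ and $\sqrt D$. ∎

## 5 Power-Law Degrees and Recall of Top Nodes

### 5.1 Power-Law Degrees

Fix $\beta>2$, and put $\theta=1/(\beta-1)$ and $D=2n^\theta$. Let $\mathcal P_\beta$ be the class of graphs whose $i$-th largest degree is at most $Di^{-\theta}$ for every $i$.

**Theorem 5.1.** Let $k=3$ and let $n$ be sufficiently large. On $\mathcal P_\beta$, with constants depending only on $\beta$ and $\epsilon$:

1. $\mathrm{Err}_{\rm loc}=\Theta(D^{2-\theta}+D^{3/2})$.
2. $\mathrm{Err}_{\rm cen}=\Omega(D^{2-\theta}+D^{3/2-1/(2\beta)})$. For $\delta>0$, this is attained within a factor $O(\sqrt{\ln(1/\delta)})$.
3. Even for $\delta=0$, $\mathrm{Err}_{\rm cen}=O(D^{2-\theta}+D^{2\beta/(\beta+1)})$.

In particular, $\mathrm{Err}_{\rm loc}/\mathrm{Err}_{\rm cen}$ is bounded for $\beta\ge3$ and grows polynomially for $2<\beta<3$.

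For fixed $\delta>0$, the central rate has its own transition at $\beta=1+\sqrt2$, where the two terms in item 2 meet.

*Proof.* Put $M=D^{2-\theta}/(1-\theta)$ and $\lambda=D^{(\beta-1)/\beta}$. Then $D\lambda^{-\theta}=\lambda$ and $D\sqrt\lambda=D^{3/2-1/(2\beta)}$. On $\mathcal P_\beta$, we have $P^{(2)}[v]\le\sum_{i\le D}Di^{-\theta}\le M$.

*Upper bounds.* Run Algorithm 1 with $d_0\le D$, $B_1=2D$, $2M\le B_2=O(D^2)$ and $B_3=D^4$. For large $n$ these bounds are admissible, and the true counts lie in the clipping intervals.

We have $Z^{(1)}=P^{(1)}$, and so $\|Z^{(2)}[u]-P^{(2)}[u]\|\le\sqrt2\,b_1\deg u$. Suppose that $v$ has $\nu$ neighbors of degree above $d_0$. Only these neighbors pass on their second-step noise. By Lemma 3.1,
$$\|Z^{(3)}[v]-P^{(3)}[v]\|\le\sqrt2\,b_1M+\sqrt{2\nu}\,b_2=O(M+D\sqrt\nu).$$
Always $\nu\le D$, and $\nu\le(D/d_0)^{\beta-1}$ if $d_0\ge1$. The last publication adds error $O(B_2)$.

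- For item 1, take $d_0=0$ and $B_2=2M$.
- For item 3, take $d_0=\lceil D^{(\beta-1)/(\beta+1)}\rceil$ and $B_2=2M+4d_0D$. Then $\sqrt\nu\le d_0$, and Theorem 3.3 gives privacy.
- For item 2, take $d_0=\lceil\lambda\rceil$ and $B_2=2M$, so that $\nu\le\lambda$. Since $B_1\ge2d_0$, the first two steps are each $(\epsilon/3)$-DP, as in Theorem 3.3. By Lemma 3.2, $Z^{(3)}$ has $2$-norm sensitivity at most $6B_2+12\sqrt{d_0}B_1=O(M+D\sqrt\lambda)$. Replace the last publication by the $(\epsilon/3,\delta)$ Gaussian mechanism applied to $Z^{(3)}$.

*Lower bounds.* Put $r=\lfloor D/4\rfloor$. Each construction below uses $o(n)$ nodes. Note that the class permits degree $2$ at every rank.

For the local term $D^{3/2}$, apply Lemma 4.6 to a star with center $w$ and $r$ leaves. The two largest degrees in $H_{x,y}$ are $2r$ and $r$, so these graphs lie in $\mathcal P_\beta$.

For the term $D^{2-\theta}$, give a root $w$ exactly $r$ children, each with $\lfloor D^{1-\theta}/2\rfloor$ children of its own. Joining an isolated node $v$ to $w$ increases $P^{(3)}[v]$ by $\Omega(D^{2-\theta})$. Both graphs lie in $\mathcal P_\beta$, because degree $D^{1-\theta}$ is permitted at all ranks up to $D$. Apply Lemma 2.3.

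For the term $D\sqrt\lambda$, take a power of two $q\in(\lambda/8,\lambda/4]$. Let $\mathsf H$ be a $q\times q$ Hadamard matrix whose first row is all ones. Join nodes $v_i$ and $u_j$ when $\mathsf H_{ij}=1$, and add a node $w$ with $r$ leaves. For $z\in\{0,1\}^q$, join $w$ to $u_j$ if $z_j=1$, and to a separate node $u'_j$ otherwise.

Apart from $w$, at most $2q$ nodes have degree above one, and their degrees are at most $q+1\le\lambda$. So the graph lies in $\mathcal P_\beta$. For constants $c_i$ independent of $z$,
$$P^{(3)}[v_i]=c_i+(r+q)y_i,\qquad\text{where } y_i=\sum_{j:\,\mathsf H_{ij}=1}z_j.$$
We have $(\mathsf Hz)_i=2y_i-y_1$. An algorithm with error $\Delta$ therefore estimates each entry of $\mathsf Hz$ with error at most $3\Delta/r$. Since $\mathsf H/\sqrt q$ is orthogonal, applying $\mathsf H^{-1}$ gives $\hat z$ with $\mathbb E|\hat z-z|_2^2\le9\Delta^2/r^2$.

Flipping $z_j$ changes two edges. By Lemma 2.3, $\mathbb E(\hat z_j-z_j)^2\ge1/64$ for every $j$ when $z$ is uniform. Hence $\Delta\ge r\sqrt q/24=\Omega(D\sqrt\lambda)$. ∎

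### 5.2 Recall of Top Nodes

Without a degree assumption, local protocols can miss the top nodes altogether. This happens even when those nodes lead by a polynomial factor and their lead survives many edge changes.

**Theorem 5.2.** There is an absolute constant $\gamma>0$ with the following property. For every sufficiently large integer $g$, there is a random graph on $n=\Theta(g^{133})$ nodes with a random set $T$ of $g^{20}$ nodes, such that:

1. With probability at least $1-4g^{-9}$, each node of $T$ has $\Omega(g)$ times as many length-$7$ walks as any node outside $T$. Moreover, $T$ remains the set of top $|T|$ nodes after any $\gamma g$ or fewer edge changes.
2. On these graphs, an $\epsilon$-edge DP algorithm that does not depend on the construction outputs a node of $T$ with probability at least $1-ne^{-\epsilon\gamma g/2}$.
3. Every $\epsilon$-edge RDP protocol with $\epsilon\le1$ outputs a node of $T$ with probability at most $3/g$. Consequently, any list of $|T|$ nodes that it publishes has expected recall at most $3/g$.

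*Proof.* Put $c=g^{20}$ and $b=g^{28}$, so that $c^7=b^5$. Take $g$ disjoint cliques of size $c$. For each clique node $u$, add a separate complete $b$-ary tree of depth four. The potential edge from $u$ to the root of its tree is the *link* of $u$.

Let $T$ be a uniformly random clique. Include each link of $T$ independently with probability $p=g^{-11}$, and include no other links.

*Item 1.* By Chebyshev's inequality, at least $g^9/2$ links are present with probability at least $1-4g^{-9}$. From a node of $T$, take two clique steps, one link and four downward steps. This gives at least $(c-2)(g^9/2)b^4\ge gb^5/4$ walks.

For the upper bounds, classify each step as a clique step, a downward step, an upward step or a link step. Call the last two types *forced*. A forced step has at most one choice, and any other step has at most $b$. There are only constantly many sequences of types.

A length-$6$ walk either has a forced step or stays in a clique. So $P^{(6)}[v]=O(b^5)$ for all $v$.

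Now consider length-$7$ walks that start outside $T$. A node of another clique has at most $c^7=b^5$ of them. From a tree node, $O(b^5)$ walks have two or more forced steps. A walk with at most one forced step cannot stay in a tree of depth four, so it must be a link followed by six clique steps. Hence $P^{(7)}[v]=O(b^5)$ for all $v\notin T$.

Next, make $j\le g$ edge changes, so that all degrees stay below $2b$. For each length-$7$ walk from $v$ that is created or destroyed, consider the last changed edge that it uses. There are at most $2j$ choices for this directed edge. If it is the first step, there are $O(b^5)$ continuations, by the bound on $P^{(6)}$. Otherwise three of the eight positions of the walk are fixed, leaving at most $(2b)^5$ walks. So every count changes by $O(jb^5)$, which proves item 1 for small enough $\gamma$.

*Item 2.* Let $f(v)$ be the least number of edge changes after which $v$ maximizes $P^{(7)}$. This distance score, in the style of [15], has sensitivity one. So choosing $v$ with probability proportional to $e^{-\epsilon f(v)/2}$ is $\epsilon$-edge DP [16]. Some node has $f=0$, while every node outside $T$ has $f>\gamma g$.

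*Item 3.* Let $\mathbb P_0$ be the law of the transcript when no link is present. Let $R_u(\tau)$ be the likelihood ratio of the graph containing only the link of $u$, relative to $\mathbb P_0$. Then $\mathbb E_0R_u=1$ and $|R_u-1|\le e-1<2$.

The links have disjoint endpoints, so by (1) their likelihood ratios multiply. The law $\mathbb P_K$ of the transcript given $T=K$ therefore satisfies
$$\frac{\mathbb P_K(\tau)}{\mathbb P_0(\tau)}=\prod_{u\in K}\big(1+p(R_u(\tau)-1)\big).$$
Using $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, we get $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_K)\le4cp^2=4/g^2$. By Pinsker's inequality, the total variation distance is at most $\sqrt2/g$.

Under $\mathbb P_0$, the output lies in a uniformly random clique with probability at most $1/g$. So the success probability is at most $(1+\sqrt2)/g\le3/g$. Choosing a uniform element of a published list gives the statement on recall. ∎

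## 6 Conclusion

For fixed walk length and the parameter range of Theorem 4.1, we determined the optimal error under the hub assumption of [1] in both models. Local protocols match a curator at even lengths. They lose a factor $\Theta(1+\sqrt D/\max\{N,d\})$ at odd lengths $k\ge3$. At length three, a polynomial gap persists for power-law exponents between two and three.

Our separations concern individual walk counts, and we claim none for Katz centrality. With attenuation factor $\alpha\le1/\sqrt D$, the extra local term $\alpha^k\sqrt DM_{k-2}(s)/\epsilon$ at an odd length is at most the weighted central rate of the preceding even length.

We leave open the optimal dependence on $k$, the exact dependence on $\epsilon$ below $1/N$, and the power-law rates for $k>3$.
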